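# A sharp accuracy threshold for black-box approximation of interval data minmax regret problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The midpoint algorithm of Kasperski and Zieliński turns an exact solver for a combinatorial minimization problem into a 2-approximation algorithm for its interval data minmax regret version. We determine how far this reduction extends to solvers with ratio $1+\varepsilon\leqslant 3/2$, for problems with $n$ elements and nonnegative costs. The goal is a solution whose cost in every scenario is at most $\alpha$ times the optimum plus $\beta$ times the minmax regret. With polynomially many black-box calls, constant $\alpha$ and $\beta$ are attainable if and only if $\varepsilon=O(\log n/n)$. In that case any fixed $\alpha>1$ and $\beta>2$ are attainable for large $n$. With $Q\geqslant n^6$ calls and $\varepsilon n/\log Q$ sufficiently large, the best values are $\alpha=1+\Theta(\varepsilon^2n/\log Q)$ and $\beta=\Theta(\varepsilon n/\log Q)$. For every $\gamma\in(0,1)$ we also construct an explicit problem that is approximable within $1+n^{-\gamma}$ and admits no constant $\beta$ in polynomial time unless NP = RP.

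*Keywords:* Robust optimization; Maximal regret; Approximation algorithms; Oracle lower bounds

## 1. Introduction

When the costs in a combinatorial problem are only known to lie in intervals, a solution is often judged by its *maximal regret*, the largest amount by which its cost can exceed the optimum. Kasperski and Zieliński [5] proved that a solution which is optimal for the midpoints of the intervals minimizes the maximal regret within a factor of 2. Conde [2] extended this beyond 0–1 problems, and constant inapproximability bounds for particular problems appear in [6]. The theorem of [5] assumes nothing about the feasible set, but it requires an exact solver for the problem with fixed costs. We ask how far this requirement can be weakened.

The appropriate guarantee for inexact solvers was introduced by Ganesh, Maggs and Panigrahi [3]. A solution is *$(\alpha,\beta)$-robust* if its cost in every scenario is at most $\alpha$ times the optimum plus $\beta$ times the minmax regret. They obtained constant $\alpha$ and $\beta$ for the traveling salesman and Steiner tree problems, together with constant lower bounds. They also showed that running a 2-approximation algorithm on the midpoints fails. Klasing, Mömke and Naquin [8] gave general sufficient conditions for constant $\alpha$ and $\beta$. These require a relaxation with bounded integrality gap and an approximation algorithm of a special kind. None of these results says what can be achieved by calling an ordinary approximation algorithm many times.

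In this paper we answer that question for solvers with ratio $1+\varepsilon\leqslant 3/2$ and problems with $n$ elements and nonnegative costs. Our main result is a lower bound for randomized algorithms that make $Q\geqslant n$ black-box calls. Once $\varepsilon n/\log Q$ exceeds an absolute constant, they need $\beta=\Omega(\varepsilon n/\log Q)$ whatever $\alpha$ is, and $\alpha-1=\Omega(\varepsilon^2n/\log Q)$ whatever $\beta$ is. For $Q\geqslant n^6$, a deterministic algorithm matches both bounds at once.

Thus, with polynomially many calls, the factor 2 of [5] survives with an arbitrarily small loss when $\varepsilon=O(\log n/n)$, and otherwise no constant factor survives. In particular, a fully polynomial approximation scheme (FPTAS) can replace the exact solver. Assuming NP $\neq$ RP, we show that a polynomial approximation scheme (PTAS) cannot do so in general, even without the black-box restriction. We do not study whether the constant 2 itself can be lowered.

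## 2. Problem formulation

We follow the notation of [5]. There are a ground set $E$ with $|E|=n\geqslant2$ and a nonempty family $\Phi\subseteq 2^E$ of feasible solutions. Each $e\in E$ has a cost interval $[\underline c_e,\bar c_e]$ with $\underline c_e\geqslant0$. The product of these intervals is the set $\Gamma$ of *scenarios*. For a vector $w$ we write $w(X)=\sum_{e\in X}w_e$. Logarithms are binary.

Let $F(X,S)$ be the cost of $X$ under scenario $S$, and put

$$F^*(S)=\min_{X\in\Phi}F(X,S),\qquad Z(X)=\max_{S\in\Gamma}\{F(X,S)-F^*(S)\}.$$

Problem ROB is to minimize $Z(X)$ over $\Phi$. We fix an optimal solution $X^*$ and write $Z^*=Z(X^*)$. For $\alpha,\beta\geqslant1$, a solution $X\in\Phi$ is *$(\alpha,\beta)$-robust* if

$$F(X,S)\leqslant\alpha F^*(S)+\beta Z^*\quad\text{for all }S\in\Gamma. \tag{1}$$

For $\alpha=1$ this is the usual condition $Z(X)\leqslant\beta Z^*$.

An *$\varepsilon$-solver* $\mathtt{AApx}$ maps every vector $c\in\mathbb R_{\geqslant0}^E$ to some $Y\in\Phi$ with $c(Y)\leqslant(1+\varepsilon)\min_{X\in\Phi}c(X)$. A *black-box algorithm* receives $E$, $\varepsilon$ and the intervals. It learns about $\Phi$ only through *calls*, each of which runs $\mathtt{AApx}$ on a vector or tests whether a set belongs to $\Phi$. It may be adaptive and randomized, and its other computations are unrestricted. It is $(\alpha,\beta)$-robust if, for every instance and every $\varepsilon$-solver, it returns a feasible solution satisfying (1) with probability at least $1/2$.

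One call at the midpoints is not enough for any $\varepsilon>0$. Take $\Phi=\{\{e_1\},\{e_1,e_2\}\}$ with intervals $[0,1]$ and $[0,\varepsilon]$, so that $Z^*=0$. The solver may return $\{e_1,e_2\}$, which violates (1) under the scenario $(0,\varepsilon)$ for all $\alpha$ and $\beta$.

Let $m=(\underline c+\bar c)/2$ and $r=(\bar c-\underline c)/2$. For $X,Y\in\Phi$, the maximum of $F(X,S)-F(Y,S)$ over $\Gamma$ is

$$D(X,Y)=\bar c(X\setminus Y)-\underline c(Y\setminus X)=m(X)-m(Y)+r(X\triangle Y).$$

Hence $Z(X)=\max_{Y\in\Phi}D(X,Y)$. Define

$$\Psi(X)=Z^*+m(X)-m(X^*).$$

The following proposition restates the part of [5, Propositions 2 and 3] that we need.

**Proposition 1.** *Every $X\in\Phi$ satisfies $r(X\triangle X^*)\leqslant\Psi(X)$ and $Z(X)\leqslant2\Psi(X)$.*

**Proof.** The first inequality is $D(X^*,X)\leqslant Z^*$ rearranged. For the second, $Z(X)\leqslant D(X,X^*)+Z^*=\Psi(X)+r(X\triangle X^*)$. □

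## 3. An algorithm for problem ROB with an approximate solver

By Proposition 1, it suffices to make $m(X)$ small. The error of $\mathtt{AApx}$ is proportional to the whole cost of a solution, which may be far larger than $Z^*$. We reduce this error by charging only $\underline c_e$ for the elements of the current solution $X$. A similar repricing occurs in the rounding procedure of [3]. The discount also hides the benefit of removing $X\setminus X^*$, so we exempt a test set $T$ from it. We first construct a small family of test sets.

Fix $0<\varepsilon\leqslant\eta\leqslant1/2$ and an integer $\kappa\geqslant1$. Let $\mu\geqslant1$ be the largest integer with $(2\mu-1)\varepsilon\leqslant\eta$. Then $3\mu\varepsilon\geqslant(2\mu+1)\varepsilon>\eta$, so

$$s:=\left\lceil\frac n{\kappa\mu}\right\rceil\leqslant\left\lceil\frac{3\varepsilon n}{\eta\kappa}\right\rceil. \tag{2}$$

**Proposition 2.** *In time polynomial in the input size and $2^\kappa$, one can construct a family $\mathcal T$ of at most $1+2^{\kappa+1}n^2$ subsets of $E$ such that for every $A\subseteq E$ some $T\in\mathcal T$ satisfies*

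$$r(T\cap A)-\varepsilon\,r(T\setminus A)\geqslant\frac{1-\eta}{s}\,r(A). \tag{3}$$

**Proof.** Partition $E$ into $s$ blocks of at most $\kappa\mu$ elements. For each $p\in E$ with $r_p>0$, let $P$ be the block of $p$ and let $H_p=\{e\in P:r_e\leqslant r_p/n\}$. Form the classes

$$\{e\in P\setminus H_p:\ 2^{-j}r_p<r_e\leqslant2^{1-j}r_p\},\qquad j=1,\dots,\lceil\log n\rceil.$$

Cut each class into groups of $\mu$ elements and at most one smaller group. This gives at most $\kappa+\lceil\log n\rceil$ groups. For every collection of these groups, put their union with $H_p$ into $\mathcal T$. Finally, add the empty set. The size bound follows.

Given $A$, choose a block $P$ with $r(A\cap P)\geqslant r(A)/s$. If $r(A\cap P)=0$, take $T=\emptyset$. Otherwise let $p$ maximize $r_e$ over $A\cap P$, and let $T$ consist of $H_p$ and those groups formed for $p$ that meet $A$. Then $T\cap A=A\cap P$.

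We have $r(H_p)\leqslant r_p\leqslant r(A\cap P)$. A group containing $e\in A$ has at most $\mu-1$ elements outside $A$, each of $r$-value at most $2r_e$. Therefore $r(T\setminus A)\leqslant(2\mu-1)\,r(A\cap P)$, and the choice of $\mu$ gives (3). □

Let $S(X,T)\in\Gamma$ be the scenario with costs $\underline c_e$ on $X\setminus T$ and $m_e$ elsewhere.

**Algorithm ADM** (Algorithm with Discounted Midpoints)

> $X\leftarrow\mathtt{AApx}(m)$;
> **for** $i=1$ **to** $16sn^2$ **do**
>  $Y_T\leftarrow\mathtt{AApx}(S(X,T))$ for all $T\in\mathcal T$;
>  $X\leftarrow$ a minimizer of $m$ in $\{X\}\cup\{Y_T:T\in\mathcal T\}$;
> **end for**
> **return** $X$;

Put $\rho=Z^*+\varepsilon\,\underline c(X^*)$. The next proposition bounds the progress made in one iteration.

**Proposition 3.** *For every $X\in\Phi$ there is $T\in\mathcal T$ such that $Y=\mathtt{AApx}(S(X,T))$ satisfies*

$$m(X)-m(Y)\geqslant\frac{1-\eta}{s}\,\Psi(X)-\rho.$$

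**Proof.** Let $A=X\setminus X^*$, choose $T$ as in (3), and let $c=S(X,T)$. We have $c(X)=m(X)-r(X\setminus T)$ and $c(Y)\geqslant m(Y)-r(X\setminus T)$. Hence

$$m(X)-m(Y)\geqslant c(X)-c(Y)\geqslant c(X)-c(X^*)-\varepsilon\,c(X^*). \tag{4}$$

Put $u=\Psi(X)-r(A)$. Proposition 1 gives $u\geqslant r(X^*\setminus X)\geqslant0$. By the definition of $c$,

$$c(X)-c(X^*)=m(X)-m(X^*)-r(A\setminus T)=u+r(T\cap A)-Z^*,$$

$$c(X^*)=\underline c(X^*)+r(X^*\setminus X)+r(X^*\cap X\cap T)\leqslant\underline c(X^*)+u+r(T\setminus A).$$

Substituting into (4) and using (3), we obtain

$$m(X)-m(Y)\geqslant(1-\varepsilon)u+\frac{1-\eta}{s}\,r(A)-\rho.$$

The claim follows because $1-\varepsilon\geqslant(1-\eta)/s$ and $u+r(A)=\Psi(X)$. □

**Theorem 1.** *Let $0<\varepsilon\leqslant\eta\leqslant1/2$, let $\kappa\geqslant 1$ be an integer, and let $s$ be given by (2). Algorithm ADM makes $O(2^\kappa n^5)$ calls to an $\varepsilon$-solver and returns $X$ with*

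$$Z(X)\leqslant\frac{2s}{1-\eta}\bigl((1+\varepsilon)Z^*+\varepsilon F^*(\underline c)\bigr). \tag{5}$$

*In particular, $X$ is $(\alpha,\beta)$-robust for*

$$\alpha=1+\frac{2s\varepsilon}{1-\eta},\qquad\beta=\frac{2s(1+\varepsilon)}{1-\eta}.$$

**Proof.** The number of calls follows from Proposition 2 and $s\leqslant n$. Call $\Psi(X)-s\rho/(1-\eta)$ the *excess* of $X$. It equals $m(X)-\theta$ for a number $\theta$ independent of $X$, so it never increases. By Proposition 3, an iteration replaces a positive excess $x$ by at most $(1-(1-\eta)/s)x$. Thus $2s$ iterations at least halve a positive excess.

We show that the final excess is not positive. The argument is a version of the lemma of Goemans on geometrically decreasing sums (see [12]). Suppose the contrary, let $J=8n^2$, and let $X_j$ be the solution after $2sj$ iterations, for $j=1,\dots,J$. The numbers $x_j=m(X_j)-\theta$ are positive and satisfy $x_{j+1}\leqslant x_j/2$, so their $2^J$ subset sums are distinct.

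Each subset sum is determined by $n+1$ integers in $\{0,\dots,J\}$: the number of terms and, for each $e\in E$, the number of chosen sets $X_j$ containing $e$. Hence

$$2^{8n^2}\leqslant(J+1)^{n+1}\leqslant(3n)^{4n},$$

which contradicts $3n<4^n$.

So the output satisfies $\Psi(X)\leqslant s\rho/(1-\eta)$. Proposition 1 and $\underline c(X^*)\leqslant F^*(\underline c)+Z^*$ now give (5). Robustness follows from $F^*(\underline c)\leqslant F^*(S)$ for all $S\in\Gamma$. □

**Corollary 1.** *Suppose that minimizing $c(X)$ over $\Phi$ admits an FPTAS for nonnegative costs. Then, for $0<\delta\leqslant1$, a $(1+\delta,2+\delta)$-robust solution can be found in time polynomial in the input size and $1/\delta$.*

**Proof.** Take $\eta=\delta/8$, $\varepsilon=\eta/(3n)$ and $\kappa=1$, so that $s=1$. □

This applies, for example, to the minimum knapsack problem [7] and the restricted shortest path problem [10].

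## 4. A matching lower bound for problem ROB

We hide a random set from the algorithm, as is common in oracle lower bounds (see, e.g., [14]). Here the solver must remain nearly optimal for every nonnegative cost vector, including those outside $\Gamma$. We arrange this by allowing a solution to omit any $k$ elements.

Let $0<\varepsilon\leqslant1$ and $1\leqslant k\leqslant n$. For $\mathcal B\subseteq2^E$ define

$$\Phi(k,\mathcal B)=\{E\setminus K:|K|=k\}\cup\{E\setminus B:B\in\mathcal B\}.$$

Solutions of the first kind are called *ordinary*. Given $c\geqslant0$, sort $E$ by nonincreasing cost, breaking ties in a fixed order, and let $E_t(c)$ consist of the first $t$ elements. Then $E\setminus E_k(c)$ is a cheapest ordinary solution. We say that $c$ *exposes* $B$ if

$$|B\cap E_t(c)|>\frac{k+\varepsilon t}{2}\quad\text{for some }t\in\{1,\dots,n\}. \tag{6}$$

**Proposition 4.** *If $c\geqslant0$ does not expose $B$, then $c(E\setminus E_k(c))\leqslant(1+\varepsilon)\,c(E\setminus B)$.*

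**Proof.** Write $E_t=E_t(c)$. Since $1+\varepsilon\leqslant2$, for every $t$ we have

$$(1+\varepsilon)|E_t\setminus B|\geqslant(1+\varepsilon)t-(k+\varepsilon t)=t-k.$$

The left-hand side is also nonnegative, so it is at least $|E_t\setminus E_k|$. The vector $c$ is a nonnegative combination of the indicator vectors of $E_1,\dots,E_n$. Taking the same combination of these inequalities proves the claim. □

**Proposition 5.** *Let $B$ contain each element of $E$ independently with probability $\varepsilon/3$. A fixed vector $c$ exposes $B$ with probability at most $n2^{-k/2}$.*

**Proof.** For each $t$,

$$\mathbb E\,2^{|B\cap E_t(c)|}=(1+\varepsilon/3)^t\leqslant2^{\varepsilon t/2},$$

because $1/3<(\ln2)/2$. By Markov's inequality, the inequality in (6) holds for this $t$ with probability at most $2^{-k/2}$. Now sum over $t$. □

**Proposition 6.** *Let $\Phi=\Phi(k,\{B\})$ with $|B|>k$, and let all intervals equal $[\lambda,1]$, where $0\leqslant\lambda\leqslant1$. Then $Z^*\leqslant\max\{0,k-\lambda|B|\}$. If some ordinary solution is $(\alpha,\beta)$-robust, then*

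$$|B|-k\leqslant(\alpha-1)\lambda n+\beta\max\{0,k-\lambda|B|\}. \tag{7}$$

**Proof.** For $|K|=k$,

$$D(E\setminus B,E\setminus K)=|K\setminus B|-\lambda|B\setminus K|=k-\lambda|B|-(1-\lambda)|K\cap B|.$$

This gives the bound on $Z(E\setminus B)$, and hence on $Z^*$.

Let $S$ have costs $1$ on $B$ and $\lambda$ elsewhere. Then $F^*(S)\leqslant F(E\setminus B,S)\leqslant\lambda n$. An ordinary solution $X$ omits elements of total cost at most $k$, so

$$F(X,S)\geqslant F(E\setminus B,S)+|B|-k\geqslant F^*(S)+|B|-k.$$

Together with (1), this yields (7). □

We can now prove the main result.

**Theorem 2.** *Let $0<\varepsilon\leqslant1$ and $Q\geqslant1$, and put*

$$k=\lceil2\log(4n(Q+1))\rceil,\qquad\sigma=\frac{\varepsilon n}{6k}-1.$$

*If $\sigma>0$, then every $(\alpha,\beta)$-robust black-box algorithm that makes at most $Q$ calls on instances with $n$ elements satisfies both*

$$\beta\geqslant\sigma\qquad\text{and}\qquad\alpha\geqslant1+\frac{\varepsilon\sigma}{6}.$$

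*The first bound holds already when all intervals are $[0,1]$. The second holds already when all intervals are equal and $Z^*=0$.*

**Proof.** Fix $\lambda\in\{0,\,6k/(\varepsilon n)\}$ and give every element the interval $[\lambda,1]$. For $B\subseteq E$, equip $\Phi(k,\{B\})$ with the solver that returns $E\setminus E_k(c)$ when $c$ does not expose $B$, and an optimal solution otherwise. By Proposition 4, this is an $\varepsilon$-solver.

Fix the random choices of the algorithm. Its *reference run* is its run on $\Phi(k,\emptyset)$ with the solver $c\mapsto E\setminus E_k(c)$. Record every vector submitted to the solver in this run. Record also the indicator vector of $E\setminus X$ for every set $X$ that is tested for feasibility or returned. At most $Q+1$ vectors are recorded, and none of them depends on $B$.

Draw $B$ as in Proposition 5. The probability that some recorded vector exposes $B$ is at most $(Q+1)n2^{-k/2}\leqslant1/4$. Since $\varepsilon n>6k$ and $k\geqslant6$, the Chernoff bound gives

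$$\Pr[\,|B|<\varepsilon n/6\,]\leqslant \exp(-\varepsilon n/24)<\exp(-k/4)<1/4.$$

Now average over the random choices of the algorithm. We obtain a fixed set $B$ with $|B|\geqslant\varepsilon n/6>k$ such that, with probability greater than $1/2$, no recorded vector exposes $B$.

The indicator vector of $B$ exposes $B$, as is seen by taking $t=|B|$ in (6). So on the above event the reference run neither tests nor returns $E\setminus B$. All its answers then agree with those for $\Phi(k,\{B\})$, and the two runs coincide.

On $\Phi(k,\{B\})$ the algorithm therefore returns $E\setminus B$ with probability less than $1/2$. It succeeds with probability at least $1/2$, so some ordinary solution is $(\alpha,\beta)$-robust and (7) holds. The left-hand side of (7) is at least $k\sigma$. For $\lambda=0$ we get $k\sigma\leqslant\beta k$. For $\lambda=6k/(\varepsilon n)$ we have $\lambda|B|\geqslant k$, so $Z^*=0$ and $k\sigma\leqslant6k(\alpha-1)/\varepsilon$. □

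**Corollary 2.** *There is an absolute constant $C$ with the following property. If $0<\varepsilon\leqslant1/2$, $Q\geqslant n^6$ and $\varepsilon n\geqslant C\log Q$, then the best values attainable by black-box algorithms with $Q$ calls are*

$$\alpha=1+\Theta\!\left(\frac{\varepsilon^2n}{\log Q}\right),\qquad\beta=\Theta\!\left(\frac{\varepsilon n}{\log Q}\right).$$

*Both are attained by one deterministic algorithm, and neither can be improved by relaxing the other.*

**Proof.** In Theorem 2 we have $k=\Theta(\log Q)$, so $\sigma=\Theta(\varepsilon n/\log Q)$ when $C$ is large. In Theorem 1 take $\eta=1/2$ and $\kappa=\lfloor(\log Q)/7\rfloor$. A large $C$ forces $n$ and $Q$ to be large, so $\kappa\geqslant1$ and the $O(Q^{1/7+5/6})$ calls number at most $Q$. By (2), $s=O(\varepsilon n/\log Q)$. □

If all lower endpoints are zero, then (5) holds with $F^*(\underline c)=0$. For such instances, under the hypotheses of Corollary 2, the best performance ratio in the sense of [5] is therefore $\Theta(\varepsilon n/\log Q)$.

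**Corollary 3.** *Let $\varepsilon=\varepsilon(n)\in(0,1/2]$. A black-box algorithm with polynomially many calls and bounded $\beta$ exists if and only if $\varepsilon=O(\log n/n)$. In that case, for every fixed $\delta>0$, there is one that is $(1+\delta,2+\delta)$-robust for all large $n$.*

**Proof.** If $Q$ is polynomial in $n$ and $\varepsilon n/\log n$ is unbounded, then $\sigma$ is unbounded. Conversely, let $\varepsilon=O(\log n/n)$ and assume $\delta\leqslant1$. Apply Theorem 1 with $\eta=\max\{\varepsilon,\delta/8\}$ and $\kappa=\lceil3\varepsilon n/\eta\rceil=O(\log n)$. Then $s=1$, and $\eta=\delta/8$ for large $n$. □

## 5. An explicit hard problem

By the proof of Corollary 3, every problem approximable in polynomial time within $1+1/n$ admits constant $\alpha$ and $\beta$ in polynomial time. We now show that, unless NP = RP, the exponent of $n$ cannot be lowered, even for algorithms that see a full description of $\Phi$.

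We replace the random set $B$ by an encoding of a satisfying assignment. Encoding NP witnesses by list-decodable codes is an idea of Kumar and Sivakumar [9]. We use the code of Parvaresh and Vardy [11]. Proposition 7 below is their decoding argument, in the form given by Guruswami, Umans and Vadhan [4].

Fix an integer $d\geqslant1$. For $v>2d$, let $q$ be the least prime with $q\geqslant v^{2d+2}$, so that $q\leqslant2v^{2d+2}$. Put

$$E=\mathbb F_q^{\,d+1},\qquad h=v^{2d},\qquad k=2dhv,\qquad\varepsilon=2/h^d.$$

Let $g\in\mathbb F_q[y]$ be irreducible of degree $v$. Such a polynomial can be found deterministically in time polynomial in $q$ and $v$ [13]. For $f\in\mathbb F_q[y]$ of degree less than $v$, let $f_i=f^{h^i}\bmod g$ and

$$B_f=\{(a,f_0(a),\dots,f_{d-1}(a)):a\in\mathbb F_q\}.$$

Note that $|B_f|=q>k$, and that $f=f_0$ can be recovered from $B_f$ by interpolation.

**Proposition 7.** *Given $c\geqslant0$, all $f$ such that $c$ exposes $B_f$ can be listed in polynomial time.*

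**Proof.** For each $t=1,\dots,n$, find a nonzero polynomial $W(y,z_0,\dots,z_{d-1})$ that vanishes on $E_t(c)$, has degree at most $\lfloor t/h^d\rfloor$ in $y$, and has degree less than $h$ in each $z_i$. This is a homogeneous linear system with $t$ equations and more than $t$ unknowns.

Suppose that $B_f$ satisfies the inequality in (6) for this $t$. The polynomial $W(y,f_0(y),\dots,f_{d-1}(y))$ has degree at most $t/h^d+dhv=(k+\varepsilon t)/2$. It has more roots than that, so it is identically zero. This identity is preserved when we divide $W$ by the largest power of $g$ that divides it.

After this division, reduce $W(y,z,z^h,\dots,z^{h^{d-1}})$ modulo $g$. Distinct monomials in the $z_i$ become distinct powers of $z$. The result is therefore a nonzero polynomial in $z$ over the field $\mathbb F_q[y]/(g)$, of degree less than $h^d$, and $f$ is one of its roots. All roots can be found deterministically in time polynomial in $q$, $v$ and $h^d$ [1]. We test (6) for each of them. □

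**Theorem 3.** *For every $\gamma\in(0,1)$ there are $\delta>0$ and a combinatorial minimization problem, with feasibility decidable in polynomial time, such that:*

(i) *for nonnegative costs, it is approximable in polynomial time within $1+n^{-\gamma}$ and admits a PTAS;*

(ii) *unless NP = RP, it has no randomized polynomial time $(\alpha,n^\delta)$-robust algorithm for any $\alpha$, even if all intervals are $[0,1]$.*

**Proof.** Choose $d$ with $d^2/(d+1)^2>\gamma$, and let $\delta=1/(3(d+1)^2)$. We have $n=\Theta(v^{2(d+1)^2})$, $\varepsilon=2v^{-2d^2}$ and $q/k\geqslant v/(2d)$. Hence there is $v_0>2d$ such that

$$\varepsilon\leqslant n^{-\gamma}\quad\text{and}\quad n^\delta<q/k-1\qquad\text{for all }v\geqslant v_0. \tag{8}$$

An instance consists of a Boolean formula $\varphi$ with $v\geqslant v_0$ variables, together with costs on $E$. Identify an assignment $x\in\{0,1\}^v$ with the polynomial $\sum_i x_iy^{i-1}$. The feasible set is $\Phi(k,\mathcal B)$, where $\mathcal B$ consists of the sets $B_f$ for the satisfying assignments $f$ of $\varphi$. Feasibility is decidable in polynomial time by interpolation and re-encoding.

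To prove (i), use Proposition 7 to list the members of $\mathcal B$ exposed by $c$. Return the cheapest among their complements and $E\setminus E_k(c)$. By Proposition 4 and (8), the ratio is at most $1+\varepsilon\leqslant1+n^{-\gamma}$. If an accuracy $\varepsilon'<\varepsilon$ is requested, then $v<2/\varepsilon'$, and we solve the instance exactly by examining all $2^v$ assignments. This gives a PTAS.

To prove (ii), let $\varphi$ have exactly one satisfying assignment $f$. By adding variables with forced values, we may assume $v\geqslant v_0$. Give every element the interval $[0,1]$. If an ordinary solution were $(\alpha,n^\delta)$-robust, Proposition 6 with $\lambda=0$ would give $q-k\leqslant n^\delta k$, contrary to (8). So the only $(\alpha,n^\delta)$-robust solution is $E\setminus B_f$, from which $f$ can be recovered.

A robust algorithm would thus find, in randomized polynomial time, the satisfying assignment of every uniquely satisfiable formula. By the theorem of Valiant and Vazirani [15], this implies NP = RP. □
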